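# Averaging Predictions along a Single History

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning a predictive state representation (PSR) from one stream of data is possible only if time averages along the stream settle down. The limit theorem of Wiewiora (2005) asserts that they do, with no assumption of stationarity or ergodicity. We give a short, complete proof that uses no transition matrix, no martingale convergence theorem and no stationary measure. It applies to every test, does not need the core tests to be minimal, and shows that observed frequencies have the same limits as predicted ones.

## 1. Introduction

A learner that cannot restart its environment must replace averages over many runs by averages over time. For linear PSRs (Littman et al., 2001) and the related observable operator models (Jaeger, 2000), this is justified by Theorem 3 of Wiewiora (2005), the result behind that paper's almost sure guarantee:

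> *Along the history of an autonomous process with a linear PSR, the average success probability of each test in a minimal core set converges almost surely.*

Earlier arguments begin by finding the long-run mean behavior of the process. Wiewiora sketches a proof that uses the eigenvalues and Jordan blocks of the mean update matrix $M$ to obtain the limit $M^*$ of its averaged powers, and then applies martingale convergence to $\mathbf q(h_t)^\top M^*$. The sketch does not pass from this martingale to the time averages.

Kümmerer and Maassen (2004), following Breiman (1960), give a complete argument of this kind for quantum trajectories. It carries over to PSRs, and it is the simplest earlier proof we know. It needs the limiting projection $M^*$, two applications of the martingale convergence theorem, a summation by parts and an exchange of limits.

Faigle and Schönhuth (2007) show that a process has a stationary mean whenever its time-shifted laws span a finite-dimensional space; see also Schönhuth (2008). Birkhoff's theorem, as extended by Gray and Kieffer (1980), then gives convergence of observed frequencies. A further strong law is needed to reach the predictions.

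In this work we show that the long-run mean need not be found at all. A choice of basis shows that one finite measure bounds the law of the future at every time. This bound can take the place of stationarity in a classical block-counting argument, and a variance estimate finishes the proof. We use only finite-dimensional linear algebra and basic properties of measures and expectations. The whole proof consists of Lemma 1, Lemma 2 and the proof of Theorem 1, and none of the cited results is assumed.

### 1.1. Autonomous Processes

An autonomous process emits symbols from a finite set $\mathcal U$. Its law is a probability measure $\mu$ on $\Omega=\mathcal U^{\mathbb N}$ with the product $\sigma$-field, and $E$ denotes expectation under $\mu$. The history $h_t$ consists of the first $t$ symbols of $\omega\in\Omega$.

The shift $S:\Omega\to\Omega$ deletes the first symbol, so $S^t\omega$ is the future after $h_t$. We write $\mu_t$ for the law of $S^t\omega$.

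### 1.2. Tests and Their Averages

Since there are no actions, a test (an s-test in Wiewiora's terms) is a finite sequence $g$. The empty sequence is $\epsilon$. The cylinder $[g]$ is the set of points of $\Omega$ that begin with $g$. For a history $h$ of positive probability, the success probability of $g$ is $Pr(g|h)=\mu[hg]/\mu[h]$. Almost surely no other histories occur, so we ignore them.

The *empirical frequency* and the *average success probability* of $g$ are

$$
\bar g_T=\frac1T\sum_{t=0}^{T-1}\mathbf 1_{[g]}(S^t\omega),
\qquad
\hat g_T=\frac1T\sum_{t=0}^{T-1}Pr(g|h_t).
$$

Summing from $1$ to $T$ instead changes each by at most $1/T$.

## 2. Linear PSRs

Given tests $q_1,\dots,q_k$, let $\mathbf q(h)\in[0,1]^k$ list their success probabilities after $h$. They are the core tests of a *linear PSR* if every test $g$ has a vector $m_g\in\mathbb R^k$ such that

$$
Pr(g|h)=\mathbf q(h)^\top m_g\quad\text{for all }h. \tag{1}
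$$

We assume (1) throughout Sections 2–4.

### 2.1. A Uniform Bound

The laws $\mu_t$ can keep changing with $t$. However, as Faigle and Schönhuth (2007) observe, they lie in a finite-dimensional space. We need only the following consequence.

**Lemma 1** *There is a finite measure $\nu$ on $\Omega$ such that $\mu_t\le\nu$ for all $t$.*

**Proof:** Let $x_t=E\,\mathbf q(h_t)\in[0,1]^k$. Taking expectations in (1) gives $\mu_t[g]=x_t^\top m_g$.

Choose a finite set $J$ of times such that $(x_j)_{j\in J}$ is a basis for the span of all the $x_t$, and write $x_t=\sum_{j\in J}c_j(t)x_j$. The $x_t$ are bounded, so their coordinates in this fixed basis satisfy $|c_j(t)|\le C$ for some constant $C$. The identity

$$
\mu_t=\sum_{j\in J}c_j(t)\,\mu_j
$$

holds on every cylinder. It therefore holds on all measurable sets: move the negative terms to the left, and recall that a finite measure is determined by its values on cylinders. Take $\nu=C\sum_{j\in J}\mu_j$. $\square$

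## 3. The Limit Property

### 3.1. Empirical Frequencies

We cut the history into short blocks, on each of which the average is nearly as large as its upper limit. This device comes from the proofs of Birkhoff's theorem by Kamae (1982), Katznelson and Weiss (1982) and Keane (1995); see also Keane and Petersen (2006). Those proofs use stationarity to keep an exceptional set unlikely at all times. Lemma 1 does the same job. The conclusion below is itself classical in kind, since ergodic theorems under a domination hypothesis go back to Dunford and Miller (1946).

**Lemma 2** *For every measurable $f:\Omega\to[0,1]$, the averages $A_T=\frac1T\sum_{t<T}f\circ S^t$ converge almost surely.*

**Proof:** Let $L=\limsup_T A_T$. Since $f$ is bounded, $L\circ S=L$ everywhere. Fix $\delta>0$. The sets

$$
B_N=\{\omega: A_n(\omega)<L(\omega)-\delta\ \text{ for all }1\le n\le N\}
$$

decrease to the empty set, so we can fix $N$ with $\nu(B_N)\le\delta$. By Lemma 1, $\mu_t(B_N)\le\delta$ for all $t$.

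Fix $\omega$, and give time $t$ the nonnegative score $(f+\mathbf 1_{B_N})(S^t\omega)$. Every time $t$ begins a block of at most $N$ consecutive times whose mean score is at least $L(\omega)-\delta$. Indeed, if $S^t\omega\in B_N$, the single time $t$ will do, and otherwise the definition of $B_N$ supplies the block.

Lay such blocks end to end, starting at $0$. Those contained in $\{0,\dots,T-1\}$ miss fewer than $N$ of these times. Since $L-\delta\le1$,

$$
\sum_{t<T}(f+\mathbf 1_{B_N})(S^t\omega)\ \ge\ T\,(L(\omega)-\delta)-N .
$$

Taking expectations gives $EA_T\ge EL-2\delta-N/T$. Letting $T\to\infty$ and then $\delta\to0$ proves the first inequality in

$$
E\limsup_T A_T\ \le\ \liminf_T EA_T\ \le\ \limsup_T EA_T\ \le\ E\liminf_T A_T .
$$

The last inequality is the first one applied to $1-f$. Hence the nonnegative variable $\limsup A_T-\liminf A_T$ has mean zero, so it vanishes almost surely. $\square$

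### 3.2. Success Probabilities

It remains to compare predictions with outcomes. We use Rajchman's method of passing to the subsequence of squares (see Chung, 1974, Section 5.1).

**Theorem 1** *For an autonomous process with a linear PSR, almost surely $\bar g_T$ and $\hat g_T$ converge to a common limit for every test $g$. In particular, the average success probability of every core test converges almost surely.*

**Proof:** There are countably many tests, and $\epsilon$ is trivial, so it suffices to treat one test $g$ of length $l\ge1$. Lemma 2 with $f=\mathbf 1_{[g]}$ shows that $\bar g_T$ converges almost surely.

The prediction error $D_t=\mathbf 1_{[g]}(S^t\omega)-Pr(g|h_t)$ lies in $[-1,1]$, is determined by $h_{t+l}$, and has mean zero given $h_t$. Thus $E[D_sD_t]=0$ whenever $t\ge s+l$, and

$$
E(\bar g_T-\hat g_T)^2=\frac1{T^2}\sum_{s,t<T}E[D_sD_t]\le\frac{2l}{T}.
$$

The series $\sum_n(\bar g_{n^2}-\hat g_{n^2})^2$ therefore has finite mean, so its terms tend to zero almost surely. For $n^2\le T<(n+1)^2$, at most $2n$ further errors enter the sum, and so

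$$
|\bar g_T-\hat g_T|\le|\bar g_{n^2}-\hat g_{n^2}|+2/n .
$$

Hence $\bar g_T-\hat g_T\to0$ almost surely. $\square$

Theorem 1 contains both Theorem 3 and Corollary 2 of Wiewiora (2005). It also gives the agreement of frequencies with predictions, which that paper relies on but does not prove.

## 4. Consequences for Learning

Write $\bar g$ for the common limit in Theorem 1. Wiewiora's algorithm estimates $m_g$ by regression on the frequencies of tests preceded by a context. For contexts that are sequences, the regression equations are exact in the limit.

**Corollary 1** *Almost surely, $\overline{\varphi g}=\sum_i m_g[i]\,\overline{\varphi q_i}$ for all sequences $\varphi$ and $g$.*

**Proof:** Apply (1) at the history $h\varphi$ and multiply by $Pr(\varphi|h)$. This gives

$$
Pr(\varphi g|h)=\sum_i m_g[i]\,Pr(\varphi q_i|h),
$$

which also holds when $Pr(\varphi|h)=0$. Average over $h=h_0,\dots,h_{T-1}$ and apply Theorem 1. $\square$

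The matrix $M^*$, with which the martingale proofs begin, now comes out as a consequence. Let $M$ be the matrix whose $i$th column is $\sum_{u\in\mathcal U}m_{uq_i}$, and let $\bar{\mathbf q}=(\bar q_1,\dots,\bar q_k)^\top$.

**Corollary 2** *If the core set is minimal, then $M^*=\lim_T\frac1T\sum_{t<T}M^t$ exists, and $E[\bar{\mathbf q}^\top|h]=\mathbf q(h)^\top M^*$ for every history $h$.*

**Proof:** By (1), $E[\mathbf q(h_{t+1})^\top|h_t]=\mathbf q(h_t)^\top M$. For $h$ of length $s$, it follows that

$$
\mathbf q(h)^\top\frac1T\sum_{t<T}M^t=E\Big[\frac1T\sum_{t<T}\mathbf q(h_{s+t})^\top\,\Big|\,h\Big].
$$

By Theorem 1 and bounded convergence, the right side tends to $E[\bar{\mathbf q}^\top|h]$. The vectors $\mathbf q(h)$ span $\mathbb R^k$, since a linear relation among their coordinates would make a core test redundant. Hence the averaged matrices converge. $\square$

## 5. Examples

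Two small examples show the scope of Theorem 1.

First, the limit can be random. Let a fair coin decide whether the process emits only zeros or only ones. The tests $\epsilon$ and $1$ form a minimal core set, and the limiting frequency of the test $1$ equals the outcome of the coin. No single history reveals both behaviors, so the equations of Corollary 1 need not determine $m_g$.

Second, linearity cannot be dropped. Let the process emit independent bits, where the bit after $h_t$ equals $1$ with probability $p_t\in(0,1)$. Choose the $p_t$ to be distinct and to have averages that do not converge. The single number $Pr(1|h_t)=p_t$ determines $t$, and hence every other prediction. This is a nonlinear PSR with one core test, and its average success probability diverges.

## 6. Conclusion

We have proved the limit property of linear PSRs from a choice of basis, a count of blocks and a variance bound. The last two are classical tools. The simplification lies in Lemma 1, which supplies exactly what the block count needs, so that neither a limiting matrix nor a stationary mean has to be constructed.

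Linearity enters the proof of Theorem 1 only through that lemma. The theorem therefore holds for every process whose shifted laws are bounded by one finite measure, whatever its rank.
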